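\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asp}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\hd}{\hat{\delta}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lst}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{\bf Distributed Adaptive Control with Shared Parameters:\\
Near Known-Model Margins on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider a network of linear subsystems that depends affinely on $p$ bounded unknown parameters, with noisy state measurements, bounded adversarial disturbances and communication delays. Ho and Doyle proved a stability inequality for such networks, assuming that a single localized controller has a robustness margin below one on the whole initial uncertainty set. We assume only that the true parameter admits a margin $\lambda_*\le\bar\lambda$, for a known $\bar\lambda<1$ and a known bound on the controller. If messages are relayed at least as fast as disturbances spread, and delays in opposite directions are comparable, then a switching scheme without probing signals satisfies their inequality with margin $\lambda_*+\eps$. The disturbance enters through its bound, and their permanent adaptation terms are replaced by a summable sequence. The long-run bound is therefore the one for a known model, up to $\eps$. The transient gain is exponential in a polynomial of $p$, but for fixed norm bounds and design constants it does not depend on $\eps$, on the number of subsystems or on the graph. Neither controllability nor exact localization is assumed, and a variant needs no disturbance bound. We also show that the original scheme can diverge when every candidate model has margin $1/2$, and that in the maximum norm no deterministic scheme avoids a dependence on the total number of parameters.
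\end{abstract}

\section{INTRODUCTION}

\noindent A large network is often built from many copies of a few components, so that a handful of physical constants determines all of its dynamics. When these constants are known, System Level Synthesis (SLS) turns controller design under delay and locality constraints into a convex problem \cite{sls}, even if disturbances can be localized only approximately \cite{virtloc}. Ho and Doyle \cite{hodoyle} extended this approach to unknown constants. Their main theorem proves stability when the initial uncertainty is small enough for one robust controller to cover it. On the basis of simulations they suggested that this restriction is inessential, and they named performance bounds under larger uncertainty as a subject for future work.

The closest later result is due to Yu, Ho and Wierman \cite{yhw}, who combined SLS with the consistent model chasing of \cite{holedoyleyue} and proved input-to-state stability under large uncertainty. Their uncertainty set is a product of local convex sets. Each of its members must be controllable and admit an exactly localized response, and the cost of learning multiplies the disturbance bound in their estimate. Other distributed schemes treat changing topologies \cite{han} or finite sets of local models \cite{rrk}; see \cite{tutorial} for a recent account. For a centralized controller more is known. Sokolov obtained asymptotically near-optimal rejection of bounded disturbances by set-membership methods \cite{sokolov}, Ho found the exact minimax peak for a scalar plant \cite{ho2026}, and Chen and Hazan showed that a transient exponential in the state dimension can be unavoidable \cite{chenhazan}.

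This paper returns to the shared-parameter model of \cite{hodoyle} and makes two contributions. First, we remove the small-uncertainty hypothesis. Only the true system needs a margin below one, and other candidates may even be unstabilizable. Second, we replace the worst-case margin in the conclusion by the margin of the true system, up to any $\eps>0$, and we show that learning adds only a finite total cost (Theorem~\ref{thm:main}). For fixed $p$ and fixed norm bounds, this cost per subsystem is bounded uniformly over all graphs. In return we require that messages be relayed, that delays in opposite directions be comparable, and that a table of controllers be computed in advance. The table has size exponential in $p$. If each subsystem has its own parameters, as in \cite{yhw}, our long-run bound still applies, but the transient bound grows with the network. Section~\ref{sec:limits} shows that in the maximum norm some such growth is unavoidable under our hypotheses.

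Several ingredients are classical. Switching through an ordered list of controllers is used in \cite{fubarmish}, preferring the unfalsified model with the best guarantee is in the spirit of \cite{sokolov}, and average dwell time comes from \cite{hespanhamorse}. We use the causal order of \cite{lamport}, and our speed assumption makes the information structure partially nested \cite{hochu}. Charging the movement of an estimate to a monotone size of nested sets is the idea behind \cite{bubeck,holedoyleyue,yhw}. The new step is a selection rule that switches rarely along \emph{every} causal chain of the network, even though the set of usable models need not be convex and the subsystems never wait for agreement.

\section{A Motivational Example: Three Subsystems That Never Learn}\label{sec:example}

\noindent The scheme of \cite{hodoyle} minimizes the worst margin over all parameters that are consistent with the data. Under large uncertainty this can fail. Take three scalar subsystems without noise or delays,
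\begin{align*}
x^1_{t+1}=\alpha_1x^1_t+8\alpha_2x^2_t-8\alpha_3x^3_t+u_t,\qquad
x^2_{t+1}=-\tfrac14x^1_t,\qquad x^3_{t+1}=\tfrac14x^1_t,
\end{align*}
where it is known that $\alpha_l\ge0$ and $\alpha_1+\alpha_2+\alpha_3=4$. With horizon $T=1$ the controller is a static gain, and its margin is the largest absolute column sum of the closed-loop matrix. For each fixed $\alpha$, cancelling the first row gives margin $1/2$.

In the distributed scheme of \cite{hodoyle}, subsystem $i$ minimizes the worst-case sum of column $i$ as long as that sum exceeds a target, which we take below one. The adaptation constraints are void here. Each $\alpha_l$ ranges over $[0,4]$, so the unique minimizer cancels the midpoints,
\[
u_t=-2x^1_t-16x^2_t+16x^3_t,
\]
and leaves worst-case column sums $5/2$, $16$ and $16$. From $x_0=(8,1,-1)$ we get $x_1=-2x_0$ for \emph{every} allowed $\alpha$. No parameter is excluded, the gain stays the same, and $x_t=(-2)^tx_0$.

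The three columns were designed for the point $(2,2,2)$, which does not explain the data. This suggests that neighboring subsystems should use one common model that does explain them. The difficulty is to arrange this when they receive the data at different times.

\section{Problem Statement}\label{sec:problem}

\noindent The network consists of $N$ subsystems with states $x^j$, inputs $u^j$ and measurements $y^j$. The stacked signals obey
\begin{align}\label{eq:plant}
x_{t+1}&=A(\alpha^*)x_t+B(\alpha^*)u_t+w_t, & y_t&=x_t+v_t,\\
A(\alpha)&=\mathcal A_0+\sum_{l=1}^p\alpha_l\mathcal A_l, & B(\alpha)&=\mathcal B_0+\sum_{l=1}^p\alpha_l\mathcal B_l.\notag
\end{align}
The matrices $\mathcal A_l,\mathcal B_l$ are known, $p\ge1$, and $\alpha^*\in[-1,1]^p$ is unknown. Any bounded uncertainty set can be scaled into this cube. As in \cite{hodoyle}, put $\hat w_t=w_{t-1}+v_t-A(\alpha^*)v_{t-1}$. Then
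\begin{align}\label{eq:y}
y_t=A(\alpha^*)y_{t-1}+B(\alpha^*)u_{t-1}+\hat w_t,\qquad t\ge1.
\end{align}

Each local state and input space carries an arbitrary norm. For a block matrix $X$, let $[X]$ be the $N\times N$ matrix of induced norms $\|X^{ji}\|$. Inequalities written with $\le$ between matrices or vectors are entrywise. Fix $q\in\{1,\infty\}$, and write $\|x\|_1=\sum_j\|x^j\|$ and $\|x\|_\infty=\max_j\|x^j\|$. On $N\times N$ matrices $\|\cdot\|_q$ is the induced norm, that is, the largest absolute column sum or row sum. The case $q=1$ is the one treated in \cite{hodoyle}. We fix $\kappa\ge1$ with
\[
\|\bar A\|_q\le\kappa,\qquad \bar A:=\sum_{l=0}^p\big([\mathcal A_l]+[\mathcal B_l]\big).
\]

\begin{asp}[Communication]\label{asp:comm}
Messages travel over links with nonnegative integer delays and may be relayed. Let $d_{ji}<\infty$ be the least total delay from $i$ to $j$, with $d_{ii}=0$. We assume that $d_{ji}\le1$ whenever $\bar A_{ji}\neq0$, and that $d_{ij}\le\omega d_{ji}$ for all $i,j$, for some integer $\omega\ge1$.
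\end{asp}

\noindent The first condition is the non-strict form of the speed assumption in \cite{hodoyle}. The second is additional, and holds with $\omega=1$ for symmetric delays.

\begin{defn}
An \emph{event} is a pair $(j,t)$ with $t\ge0$. We write $(i,s)\preceq(j,t)$ if $s+d_{ji}\le t$. A \emph{chain} is a sequence of events $\xi_0\preceq\xi_1\preceq\dots\preceq\xi_n$, and its \emph{duration} is the time from $\xi_0$ to $\xi_n$.
\end{defn}

\noindent The relation $\preceq$ is transitive, and Assumption~\ref{asp:comm} gives
\begin{align}\label{eq:return}
(i,s)\preceq(j,t)\quad\Longrightarrow\quad d_{ij}\le\omega(t-s).
\end{align}

\subsection{Margins}

\noindent Fix a horizon $T$, a number $\rho>0$ and the weights $\theta_k=\rho^{k-1}/\sum_{l=1}^T\rho^{l-1}$. Fix also a nonnegative matrix $\Gamma$ with $\Gamma_{ii}\ge1$ and $\|\Gamma\|_q\le b$. It bounds the size of the controller, and its zero entries encode the locality constraints.

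\begin{defn}\label{def:margin}
A pair $(R,M)=(R(k),M(k))_{k=1}^T$ is \emph{admissible} if $R(1)=I$, if $[R(k)]\le\Gamma$ and $[M(k)]\le\Gamma$, and if $R^{ji}(k)$ and $M^{ji}(k)$ vanish whenever $d_{ji}>k-1$. With $R(T+1)=0$, set
\[
\Delta_k(\alpha,R,M)=R(k+1)-A(\alpha)R(k)-B(\alpha)M(k).
\]
The \emph{margin} $\lambda(\alpha)$ is the least $\lambda$ for which some admissible pair satisfies
\begin{align}\label{eq:margin}
\big\|[\Delta_k(\alpha,R,M)]\big\|_q\le\lambda\theta_k,\qquad 1\le k\le T.
\end{align}
\end{defn}

\begin{rem}
For $q=1$, \eqref{eq:margin} is the column condition of \cite{hodoyle}, read as a bound on a sum of block norms, which is how their proof uses it. We index the delay constraint on $M$ so that no signal is used before it has arrived.
\end{rem}

\begin{asp}[True margin]\label{asp:margin}
$\lambda_*:=\lambda(\alpha^*)\le\bar\lambda$ for a known $\bar\lambda<1$.
\end{asp}

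\subsection{Main Goal}

\noindent The main theorem of \cite{hodoyle} concerns the internal state $\hd$ of the controller, which bounds the state and the input. It states that
\begin{align}\label{eq:old}
\|\hd_t\|_1\le\lambda\max_{1\le k\le T}\|\hd_{t-k}\|_1+\|\hat w_t\|_1+\sum_{i}\big(m_1^i+\bar d_i m_2^i\big).
\end{align}
Here $m_1^i,m_2^i$ limit how fast the controller may change, and $\bar d_i$ is the largest delay from $i$. The value of $\lambda$ that can be guaranteed in advance is one for which a \emph{single} pair satisfies \eqref{eq:margin} on the whole initial uncertainty set. Our goal is an inequality of this form under Assumptions~\ref{asp:comm} and~\ref{asp:margin}, with $\lambda$ close to $\lambda_*$ and with a summable sequence in place of the last term.

\section{Outline of the Approach}\label{sec:outline}

\noindent Let $g=1-\bar\lambda$ and choose an accuracy $0<\eps<g$. The following constants are used throughout:
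\begin{gather*}
\beta=\frac{\kappa b}{\min_k\theta_k},\qquad
\sigma=\frac{g}{20(p+1)\beta},\qquad
\zeta=\frac{\eps}{20(p+1)\beta},\qquad
\vartheta=\frac{g}{8\beta},\\
L_0=\Big\lceil\frac{16T}{g}\ln\frac1\vartheta\Big\rceil,\qquad
L=(1+\omega)L_0,\qquad \mu=e^{-g/(8T)}.
\end{gather*}
Note that $\zeta\le\sigma\le1$, $\beta\zeta\le\eps/40$, $T\le\beta$ and $8T/g\le L_0$.

\subsection{Ansatz: Each Disturbance Keeps Its Own Model}

\noindent Let $\F\subset[-1,1]^p$ be a grid of $\lceil1/\zeta\rceil^p$ points such that every point of the cube is within $\zeta$ of $\F$ in each coordinate. Before the system starts, we compute $\lambda(a)$ and a minimizing pair $(R_a,M_a)$ for each $a\in\F$. For $q=1$ this takes one local convex program per subsystem and one network-wide maximum, for each $a$. We abbreviate $\Delta_k(\alpha,a)=\Delta_k(\alpha,R_a,M_a)$.

At time $t$, subsystem $j$ selects a model $a^j_t\in\F$ and computes
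\begin{align}
\hd^j_t&=y^j_t-\sum_i\sum_{k=1}^{T-1}R^{ji}_{a^i_{t-k}}(k+1)\,\hd^i_{t-k},\label{eq:delta}\\
u^j_t&=\sum_i\sum_{k=0}^{T-1}M^{ji}_{a^i_{t-k}}(k+1)\,\hd^i_{t-k}.\label{eq:u}
\end{align}
Terms with a negative time index are zero. This is a time-varying SLS implementation in which the whole response to $\hd^i_s$ is taken from the model selected at $(i,s)$. Subsystem $j$ needs $(a^i_s,\hd^i_s)$ only if $\Gamma_{ji}>0$, and only after the delay $d_{ji}$. Since $\|y_t\|_q$ and $\|u_t\|_q$ are at most $b\sum_{k<T}\|\hd_{t-k}\|_q$, it suffices to bound $\hd$.

Put $E=\bar A\Gamma$. For $\alpha,\alpha'$ in the cube and every admissible pair,
\begin{align}\label{eq:lip}
[\Delta_k(\alpha,R,M)]\le\Gamma+E,\qquad
[\Delta_k(\alpha,R,M)-\Delta_k(\alpha',R,M)]\le|\alpha-\alpha'|_\infty E.
\end{align}
Both $\|\Gamma\|_q$ and $\|E\|_q$ are at most $\beta\theta_k$ for every $k$. A grid point $a^*$ with $|a^*-\alpha^*|_\infty\le\zeta$ therefore satisfies
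\begin{align}\label{eq:astar}
\lambda(a^*)\le\lambda_*+\beta\zeta.
\end{align}

\subsection{Plan of the Proof}

\noindent Disturbances travel along chains, and knowledge can only grow along a chain. A disturbance is damped while it passes between events that use the same model, and it may be amplified when the model changes. Section~\ref{sec:select} limits the number of changes on every chain. Section~\ref{sec:robust} turns this limit into a bound on the closed loop without counting the chains, which is why the graph plays no role. Section~\ref{sec:scheme} combines the two results.

\section{Reducing Uncertainty with Few Changes of Model}\label{sec:select}

\noindent For $t\ge1$, subsystem $j$ can compute the prediction error and the size of its regressors,
\begin{align*}
r^j_t(\alpha)=y^j_t-\big(A(\alpha)y_{t-1}+B(\alpha)u_{t-1}\big)^j,\qquad
Y^j_t=\sum_{l=1}^p\big\|(\mathcal A_ly_{t-1}+\mathcal B_lu_{t-1})^j\big\|.
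\end{align*}
If $\|\hat w^i_s\|\le\eta$ for all $i,s$, then \eqref{eq:y} shows that $a^*$ belongs to each of the sets
\begin{align}\label{eq:S}
S^j_t=\big\{a\in\F:\ \|r^i_s(a)\|\le\eta+\zeta Y^i_s\ \text{ for all }(i,s)\preceq(j,t),\ s\ge1\big\}.
\end{align}
These sets shrink along every chain. Always selecting the best point of $S^j_t$ could cause about $|\F|$ switches in quick succession, and our estimates would then be doubly exponential in $p$. We instead attach to $S^j_t$ a label that changes only polynomially often. Each label comes with a list of models that are accurate enough for stability, and this list can be searched slowly.

\subsection{Labels}

\noindent For a nonempty $S\subset\F$, consider the convex body $K=\operatorname{conv}(S)+[-\sigma,\sigma]^p\subset[-2,2]^p$. Write $\tilde a=(1,a)\in\mathbb R^{p+1}$, with coordinates numbered from $0$. Let $Q$ be the mean of $\tilde a\tilde a^\top$ for $a$ uniform on $K$, and let $\Phi=\ln\operatorname{vol}K$. With $\gamma=\sigma^2/(2(p+1))$, the \emph{label} $\psi(S)$ is the integer matrix
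\[
\psi_{mn}=\big\lfloor(8\Phi+Q_{mn})/\gamma\big\rfloor,\qquad 0\le m,n\le p.
\]
From the label alone we define a matrix $\hat Q$ and a set of models $\Lst_\psi$:
\[
\hat Q_{mn}=1+\gamma(\psi_{mn}-\psi_{00})+(p+1)\gamma\,\mathbf 1_{m=n},\qquad
\Lst_\psi=\{a\in\F:\ \tilde a^\top\hat Q^{-1}\tilde a\le(p+1)^2\}.
\]
We need one published fact \cite[Thm.~4.1]{kls}. If the uniform distribution on a convex body in $\mathbb R^p$ has mean $\bar a$ and covariance $\Sigma$, then every point $a$ of the body satisfies
\begin{align}\label{eq:kls}
(a-\bar a)^\top\Sigma^{-1}(a-\bar a)\le p(p+2).
\end{align}

\begin{lem}\label{lem:label}
Let $h=(p+1)^2\lceil 8(p\ln(2/\sigma)+1)/\gamma\rceil$.
\begin{enumerate}[(a)]
\item If $\emptyset\ne S'\subset S$, then $\psi(S')\le\psi(S)$. Along any decreasing sequence of nonempty sets the label changes at most $h$ times.
\item $\hat Q$ is positive definite and $S\subset\Lst_{\psi(S)}$.
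\item Let $r(a)=r_0+\sum_la_lr_l$ take values in a normed space, and let $Y=\sum_{l\ge1}\|r_l\|$ and $\eta\ge0$. If $\|r(a)\|\le\eta+\zeta Y$ on $S$, then
\[
\|r(a)\|\le2(p+1)\eta+5(p+1)\sigma Y\qquad\text{for all }a\in\Lst_{\psi(S)}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $K'\subset K$. The uniform distribution on $K$ is thus a mixture in which the uniform distribution on $K'$ has weight $e^{\Phi'-\Phi}$. The entries of $\tilde a\tilde a^\top$ lie in $[-4,4]$, so
\[
|Q_{mn}-Q'_{mn}|\le8(1-e^{\Phi'-\Phi})\le8(\Phi-\Phi').
\]
This gives $8\Phi'+Q'_{mn}\le8\Phi+Q_{mn}$. Since $(2\sigma)^p\le\operatorname{vol}K\le4^p$, the number $8\Phi+Q_{mn}$ stays in an interval of length $8p\ln(2/\sigma)+8$. Each of the $(p+1)^2$ entries of $\psi$ can therefore decrease at most $h/(p+1)^2$ times.

(b) Because $Q_{00}=1$, the number $1+\gamma(\psi_{mn}-\psi_{00})$ is within $\gamma$ of $Q_{mn}$. The symmetric matrix of these errors has spectral norm at most $(p+1)\gamma=\sigma^2/2$. Hence
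\begin{align}\label{eq:Qhat}
c^\top Qc\le c^\top\hat Qc\le c^\top Qc+\sigma^2|c|_2^2\qquad\text{for all }c\in\mathbb R^{p+1}.
\end{align}
The matrix $Q$ is positive definite because $K$ has interior points. For $a\in S$, the Schur complement formula and \eqref{eq:kls} give
\[
\tilde a^\top\hat Q^{-1}\tilde a\le\tilde a^\top Q^{-1}\tilde a=1+(a-\bar a)^\top\Sigma^{-1}(a-\bar a)\le(p+1)^2.
\]

(c) By convexity and $\zeta\le\sigma$, we have $\|r\|\le\eta+2\sigma Y$ on $K$. Let $\varphi$ be a linear functional of norm one and write $\varphi(r(a))=c^\top\tilde a$. Then $c^\top Qc\le(\eta+2\sigma Y)^2$ and $\sum_{l\ge1}|c_l|\le Y$. Evaluating at any point of $S$ gives $|c_0|\le\eta+2Y$, so $|c|_2\le\eta+3Y$. For $a\in\Lst_{\psi(S)}$, the Cauchy--Schwarz inequality and \eqref{eq:Qhat} yield
\[
|c^\top\tilde a|\le(p+1)\sqrt{c^\top\hat Qc}\le(p+1)\big(\eta+2\sigma Y+\sigma(\eta+3Y)\big).
\]
Use $\sigma\le1$ and take the supremum over $\varphi$.
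\end{proof}

\subsection{Searching a List Slowly}

\noindent We state the search rule abstractly because it will be used twice. Suppose that every event has a label, every label has a finite ordered list, and every event \emph{rejects} certain entries. We require three properties.
\begin{enumerate}[(P1)]
\item If $\xi\preceq\xi'\preceq\xi''$ and $\xi,\xi''$ have the same label, then $\xi'$ has that label too.
\item An entry rejected at $\xi$ is rejected at every $\xi'\succeq\xi$.
\item The list of each event contains an entry that is not rejected at that event.
\end{enumerate}
Define a pointer by $m^j_t=1$ if $t<L$ or if $(j,t-L)$ and $(j,t)$ have different labels. We call this a \emph{reset}. Otherwise let
\begin{align}\label{eq:pointer}
m^j_t=\begin{cases}m^j_{t-L}+1&\text{if entry number $m^j_{t-L}$ is rejected at }(j,t),\\ m^j_{t-L}&\text{if it is not.}\end{cases}
\end{align}
The \emph{mode} of an event is the pair formed by its label and its pointer.

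\begin{lem}\label{lem:pointer}
Under (P1)--(P3) the following hold.
\begin{enumerate}[(a)]
\item Every entry that precedes entry number $m^j_t$ is rejected at $(j,t)$. In particular the pointer never leaves the list.
\item If $(i,s)\preceq(j,t)$ have the same label, then $m^i_s\le m^j_t$. Consequently (P1) also holds for modes.
\item A chain of duration $\tau$ with at most $n$ changes of label has at most $2n+1+2\tau/L_0$ changes of mode.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows by induction on $t$ from \eqref{eq:pointer}, (P2) and (P3).

We prove (b) by induction on $t$. There is nothing to show if $(i,s)$ is a reset. Otherwise $(i,s-L)$ has the common label. Since $(i,s-L)\preceq(j,t-L)\preceq(j,t)$, so does $(j,t-L)$. By induction $m^i_{s-L}\le m^j_{t-L}$. If this inequality is strict, then $m^i_s\le m^j_{t-L}\le m^j_t$. If it is an equality, then by (P2) the pointer advances at $(j,t)$ whenever it advances at $(i,s)$.

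For (c), first let $(i,s)\preceq(j,t)$ have the same label, with $t-s\le L_0$. We claim that $m^j_t\le m^i_s+1$. This is clear if $(j,t)$ is a reset. Otherwise $(j,t-L)$ has the same label, and $(j,t-L)\preceq(i,s)$ by \eqref{eq:return}. Part (b) then gives $m^j_t\le m^j_{t-L}+1\le m^i_s+1$.

Now let the chain start at time $t_0$. Cut it wherever the label or $\lfloor(t-t_0)/L_0\rfloor$ changes. There are at most $n+\tau/L_0$ cuts, and each accounts for at most one change of mode. By (b) and the claim, each piece contains at most one further change.
\end{proof}

\section{Robustness under Asynchronous Switching}\label{sec:robust}

\noindent Let $z_t\in\mathbb R^N$ have the entries $z^j_t=\|\hd^j_t\|$. Note that $\hd_0=y_0$.

\begin{lem}\label{lem:identity}
For any choice of the models $a^j_t$, any $\alpha$ and any $t\ge1$,
\begin{align}
\hd^j_t&=r^j_t(\alpha)-\sum_{k=1}^T\ \sum_{i:\,d_{ji}\le k}\Delta^{ji}_k(\alpha,a^i_{t-k})\,\hd^i_{t-k},\label{eq:identity}\\
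Y^j_t&\le\sum_{k=1}^T\ \sum_{i:\,d_{ji}\le k}E_{ji}\,z^i_{t-k}.\label{eq:Y}
\end{align}
\end{lem}

\begin{proof}
Equations \eqref{eq:delta} and \eqref{eq:u} at time $t-1$ read
\[
y^n_{t-1}=\sum_i\sum_{k=1}^TR^{ni}_{a^i_{t-k}}(k)\,\hd^i_{t-k},\qquad
u^n_{t-1}=\sum_i\sum_{k=1}^TM^{ni}_{a^i_{t-k}}(k)\,\hd^i_{t-k}.
\]
Insert them into $y^j_t=r^j_t(\alpha)+(A(\alpha)y_{t-1}+B(\alpha)u_{t-1})^j$ and use \eqref{eq:delta} at time $t$ to obtain \eqref{eq:identity}. Insert them into the definition of $Y^j_t$ to obtain \eqref{eq:Y}. A term that passes through subsystem $n$ is nonzero only if $d_{jn}\le1$ and $d_{ni}\le k-1$, and then $d_{ji}\le k$. The block $R^{ji}(k+1)$ also vanishes unless $d_{ji}\le k$.
\end{proof}

\begin{rem}
Suppose that $q=1$ and that all columns in use satisfy \eqref{eq:margin} at $\alpha^*$, which is the situation of \cite{hodoyle}. Then \eqref{eq:identity} with $\alpha=\alpha^*$ already gives \eqref{eq:old} without its last term.
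\end{rem}

Assume from now on that each event has a mode and that the mode determines the selected model. For $1\le k\le\min(T,t)$ define
\[
D_{ji}(t,k)=\begin{cases}\|\Delta^{ji}_k(a,a)\|&\text{if $(j,t)$ and $(i,t-k)$ have the same mode, with model $a$,}\\0&\text{otherwise.}\end{cases}
\]
All nonzero entries of one column come from a single model, and the same is true of one row. For both values of $q$ it follows that
\begin{align}\label{eq:D}
\|D(t,k)\|_q\le\theta_k\max_{i,s}\lambda(a^i_s).
\end{align}

\begin{prop}\label{prop:paths}
Suppose that all selected models satisfy $\lambda(a^j_t)\le\bar\lambda+g/4$. Let $f^j_t\ge0$ be numbers with $\|y^j_0\|\le f^j_0$ and
\[
\|r^j_t(a^j_t)\|\le f^j_t+5(p+1)\sigma Y^j_t\qquad(t\ge1).
\]
Suppose that whenever $f^i_s>0$, every chain of duration $\tau$ that starts at $(i,s)$ has at most $n^i_s+2\tau/L_0$ changes of mode. Then there are nonnegative matrices $U(t,s)$ such that
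\begin{align}\label{eq:green}
z^j_t\le\sum_{s=0}^t\ \sum_{i:\,f^i_s>0}U_{ji}(t,s)\,\vartheta^{-n^i_s}f^i_s,\qquad\|U(t,s)\|_q\le\mu^{t-s},
\end{align}
and $U_{ji}(t,s)=0$ unless $(i,s)\preceq(j,t)$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:identity} at each event $(j,t)$ with $\alpha=a^j_t$. This gives
\begin{align}\label{eq:onestep}
z_t\le f_t+\sum_{k=1}^{\min(T,t)}W(t,k)z_{t-k}\qquad(t\ge0),
\end{align}
where $W_{ji}(t,k)=\|\Delta^{ji}_k(a^j_t,a^i_{t-k})\|+5(p+1)\sigma E_{ji}$ if $d_{ji}\le k$, and $W_{ji}(t,k)=0$ otherwise.

Obtain $\tilde W$ from $W$ by multiplying by $\vartheta$ every entry whose two events have different modes. By \eqref{eq:lip},
\[
\tilde W(t,k)\le D(t,k)+\vartheta(\Gamma+E)+5(p+1)\sigma E.
\]
Together with \eqref{eq:D} and the choice of constants, this yields
\[
\|\tilde W(t,k)\|_q\le\theta_k\big(\bar\lambda+g/4+2\beta\vartheta+5(p+1)\sigma\beta\big)=\theta_k(1-g/4).
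\]
Define $\tilde U(s,s)=I$ and $\tilde U(t,s)=\sum_{k=1}^{\min(T,t-s)}\tilde W(t,k)\tilde U(t-k,s)$ for $t>s$. Since $\sum_k\theta_k=1$, induction on $t$ gives
\[
\|\tilde U(t,s)\|_q\le(1-g/4)^{(t-s)/T}\le\mu^{2(t-s)}.
\]

Iterating \eqref{eq:onestep} bounds $z^j_t$ by a sum over chains that end at $(j,t)$. A chain that starts at $(i,s)$ contributes $f^i_s$ times the product of the entries of $W$ along it. If $f^i_s>0$, this product is at most $\vartheta^{-n^i_s-2(t-s)/L_0}$ times the corresponding product for $\tilde W$. The latter products add up to $\tilde U_{ji}(t,s)$. We may therefore take $U(t,s)=\vartheta^{-2(t-s)/L_0}\tilde U(t,s)$. The choice of $L_0$ gives $\vartheta^{-2/L_0}\le1/\mu$, which proves the norm bound.
\end{proof}

\section{A Scheme for Adaptive Control with the True Margin}\label{sec:scheme}

\subsection{Known Disturbance Bound}

\noindent Order $\F$ by increasing margin $\lambda(a)$, breaking ties in a fixed way. Give the event $(j,t)$ the label $\psi(S^j_t)$ and the list $\Lst_{\psi(S^j_t)}$ in this order, and let it reject the models outside $S^j_t$. Then (P1) follows from Lemma~\ref{lem:label}(a), (P2) from \eqref{eq:S}, and (P3) from Lemma~\ref{lem:label}(b).

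\medskip
\noindent\textbf{Algorithm 1.} At time $t$, subsystem $j$ performs the following steps.
\begin{enumerate}
\item It discards the grid points that violate $\|r^j_t(a)\|\le\eta+\zeta Y^j_t$ (for $t\ge1$) and those reported as discarded on its incoming links. It reports each newly discarded point on its outgoing links. The remaining points form $S^j_t$.
\item It computes the label and the pointer, and takes entry number $m^j_t$ of the list as $a^j_t$.
\item It evaluates \eqref{eq:delta}, sends $(a^j_t,\hd^j_t)$ to the subsystems $n$ with $\Gamma_{nj}>0$, and applies \eqref{eq:u}.
\end{enumerate}
Each link carries at most $|\F|$ reports over the whole run, and no synthesis problem is solved online. Define
\[
G=\frac{2(p+1)}{1-\mu}\,\vartheta^{-(2h+1)},\qquad H=3L(h+1)|\F|.
\]
Neither constant involves $N$ or the local dimensions, and the graph enters only through the bounds $\kappa$, $b$ and $\omega$. The constant $H$ is of order $\eps^{-p}$ as $\eps\to0$. The constant $G$ depends on neither $\eps$ nor $\omega$, and
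\[
\ln G=O\big(p^6(\beta/g)^2\ln^2(2p\beta/g)\big).
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asp:comm} and~\ref{asp:margin} hold, let $0<\eps<1-\bar\lambda$, and let $\|\hat w^j_t\|\le\eta$ for all $j$ and $t\ge1$, with $\eta$ known. For every initial state, Algorithm~1 has the following properties.
\begin{enumerate}[(a)]
\item For all $t\ge0$, \ $\|\hd_t\|_q\le G\big(\mu^t\|y_0\|_q+N^{1/q}\eta\big)$.
\item There are numbers $e^j_t\ge0$, nonzero at no more than $H$ times $t$ for each $j$, such that for all $t\ge0$
\begin{align}\label{eq:new}
\|\hd_t\|_q\le(\lambda_*+\eps)\sum_{k=1}^T\theta_k\|\hd_{t-k}\|_q+N^{1/q}\eta+\|e_t\|_q.
\end{align}
\item If $q=1$, then $\sum_{t\ge0}\|e_t\|_1\le G\big(\|y_0\|_1+HN\eta\big)$.
\end{enumerate}
\end{thm}

\noindent The weighted mean in \eqref{eq:new} is at most the maximum that appears in \eqref{eq:old}.

\begin{proof}
(a) The point $a^*$ belongs to the list of every event and is never rejected. By Lemma~\ref{lem:pointer}(a) the pointer never passes it, so \eqref{eq:astar} gives
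\begin{align}\label{eq:optimism}
\lambda(a^j_t)\le\lambda_*+\beta\zeta\qquad\text{for all }j,t.
\end{align}
By Lemma~\ref{lem:label}(a), every chain has at most $h$ changes of label. Lemmas~\ref{lem:label}(c) and~\ref{lem:pointer}(c) now show that Proposition~\ref{prop:paths} applies with
\begin{align}\label{eq:f}
f^j_0=\|y^j_0\|,\qquad f^j_t=2(p+1)\eta\quad(t\ge1),\qquad n^j_t=2h+1.
\end{align}
Taking norms in \eqref{eq:green} and summing the geometric series proves (a).

(b) Call $t$ a \emph{switching time} of $j$ if $t=0$ or if $(j,t)$ and $(j,t-1)$ have different modes. The label of $j$ takes at most $h+1$ values, each on an interval of time, and the pointer does not decrease within such an interval. Hence $j$ has at most $n_0=(h+1)|\F|$ switching times.

Call $(j,t)$ \emph{settled} if $j$ has no switching time in $(t-L,t+L]$. Equivalently, $t\ge L$ and the mode of $j$ is constant on $[t-L,t+L]$. Put $e^j_t=0$ at settled events and $e^j_t=z^j_t$ at all others. Each subsystem has at most $2Ln_0\le H$ unsettled events.

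Let $(j,t)$ be settled. The pointer does not advance from $t$ to $t+L$, so $a^j_t\in S^j_{t+L}$ and therefore $\|r^j_t(a^j_t)\|\le\eta+\zeta Y^j_t$. If $d_{ji}\le k\le T$, then \eqref{eq:return} and $T\le L_0$ give
\[
(j,t-L)\preceq(i,t-k)\preceq(j,t).
\]
By Lemma~\ref{lem:pointer}(b), the event $(i,t-k)$ has the same mode as $(j,t)$. Lemma~\ref{lem:identity} with $\alpha=a^j_t$ now gives row $j$ of the inequality
\[
z_t\le\eta\mathbf 1+\sum_{k=1}^{\min(T,t)}\big(D(t,k)+\zeta E\big)z_{t-k}+e_t.
\]
The rows of unsettled events hold by the definition of $e_t$. By \eqref{eq:D} and \eqref{eq:optimism}, the $k$-th matrix has norm at most $\theta_k(\lambda_*+2\beta\zeta)\le\theta_k(\lambda_*+\eps)$. This proves \eqref{eq:new}.

(c) We sum \eqref{eq:green}, with the values \eqref{eq:f}, over all unsettled events. The terms with $s=0$ contribute at most $\vartheta^{-(2h+1)}\|y_0\|_1/(1-\mu)\le G\|y_0\|_1$.

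Now fix $i$, $s\ge1$ and $\tau\ge0$, and suppose that $i$ has no switching time in
\begin{align}\label{eq:window}
\big(s-L,\ s+(1+\omega)\tau+L\big].
\end{align}
Then $s\ge L$. If $U_{ji}(s+\tau,s)>0$, then $d_{ji}\le\tau$ and $d_{ij}\le\omega\tau$, so that
\[
(i,s-L)\preceq(j,s+\tau-L)\preceq(j,s+\tau+L)\preceq\big(i,s+(1+\omega)\tau+L\big).
\]
The two outer events have the same mode. By Lemma~\ref{lem:pointer}(b), $(j,s+\tau)$ is settled, and so the triple $(i,s,\tau)$ contributes nothing.

For given $i$ and $\tau$, the window \eqref{eq:window} contains a switching time for at most $n_0(2L+(1+\omega)\tau)$ values of $s$. Each of these contributes at most $2(p+1)\eta\,\vartheta^{-(2h+1)}\mu^\tau$, because the column sums of $U(s+\tau,s)$ are at most $\mu^\tau$. Finally, $\mu/(1-\mu)\le8T/g\le L_0$ implies
\[
\sum_{\tau\ge0}\mu^\tau\big(2L+(1+\omega)\tau\big)\le\frac{3L}{1-\mu}.
\]
Summing over $i$ bounds the terms with $s\ge1$ by $3Ln_0GN\eta=GHN\eta$.
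\end{proof}

\begin{coro}\label{coro:limit}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\limsup_{t\to\infty}\|\hd_t\|_q\le Z:=\frac{N^{1/q}\eta}{1-\lambda_*-\eps}.
\]
For $q=1$, the total excess over this level satisfies
\[
\sum_{t\ge0}\big(\|\hd_t\|_1-Z\big)_+\le\frac{G(\|y_0\|_1+HN\eta)}{1-\lambda_*-\eps}.
\]
\end{coro}

\begin{proof}
By \eqref{eq:new}, the excess $o_t=(\|\hd_t\|_q-Z)_+$ satisfies $o_t\le(\lambda_*+\eps)\sum_k\theta_ko_{t-k}+\|e_t\|_q$. Summing up to any finite time gives $(1-\lambda_*-\eps)\sum_to_t\le\sum_t\|e_t\|_q$. The full series on the right is finite by part (b), and for $q=1$ it is bounded by part (c).
\end{proof}

\noindent For $q=1$ and $\eps=0$, the level $Z$ is exactly what \eqref{eq:old} guarantees when $\alpha^*$ is known from the start and the adaptation terms are zero.

\subsection{Unknown Disturbance Bound}

\noindent The subsystems can also search for the size of the disturbances. The bounds then involve the largest disturbance that actually occurs, with the initial measurement counted as a disturbance. Let $\Lambda=\vartheta^{-2(h+1)}$.

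\begin{thm}\label{thm:unknown}
Let Assumptions~\ref{asp:comm} and~\ref{asp:margin} hold and let $0<\eps<1-\bar\lambda$. There is a selection rule for \eqref{eq:delta}--\eqref{eq:u} that respects the delays, uses no disturbance bound, and has the following property. Whenever $\eta:=\max\{\|y_0\|_\infty,\sup_{t\ge1}\|\hat w_t\|_\infty\}$ is finite,
\[
\sup_t\|\hd_t\|_q\le\frac{2\Lambda G}{g}N^{1/q}\eta,\qquad
\limsup_{t\to\infty}\|\hd_t\|_q\le\frac{(1+\eps)N^{1/q}\eta}{1-\lambda_*-\eps}.
\]
\end{thm}

\begin{proof}
\emph{The rule.} Let $\F'=\{a\in\F:\lambda(a)\le\bar\lambda+\beta\zeta\}$, which contains $a^*$. For $a\in\F'$ put $\chi(a)=1-\lambda(a)-\beta\zeta\in[g/2,1]$. Define the score $F^j_t(a)$ as $1/\chi(a)$ times the largest of the numbers
\[
\|y^i_0\|\ \text{ for }(i,0)\preceq(j,t),\qquad\quad \|r^i_s(a)\|-\zeta Y^i_s\ \text{ for }(i,s)\preceq(j,t),\ s\ge1.
\]
Scores can be computed by relaying running maxima. They are nonnegative and nondecreasing along chains, and $F^j_t(a^*)\le\eta/\chi(a^*)$.

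Let the level $\ell^j_t$ be the least element of $\{0\}\cup\{\Lambda^n:n\in\mathbb Z\}$ that is at least $\min_aF^j_t(a)$. Redefine $S^j_t=\{a\in\F':F^j_t(a)\le\ell^j_t\}$, and give $(j,t)$ the label $(\ell^j_t,\psi(S^j_t))$. The list of a label $(\ell,\psi)$ consists of the pairs $(J,a)$ with
\[
a\in\Lst_\psi\cap\F',\qquad J=\ell(1+\eps)^{-n}\ \text{ for an integer }0\le n\le\log_{1+\eps}\Lambda.
\]
It is ordered by increasing $J$, with ties broken in a fixed way. The event $(j,t)$ rejects $(J,a)$ if $F^j_t(a)>J$. The pointer \eqref{eq:pointer} selects a pair, whose second component is $a^j_t$.

Along a chain the level does not decrease, and the sets $S^j_t$ shrink while the level is constant. This gives (P1), and (P2) is clear. For (P3), take a minimizer $a$ of $F^j_t$. It lies in $S^j_t$, and its score is either zero or in $(\ell^j_t/\Lambda,\ell^j_t]$. So the list contains an unrejected pair $(J,a)$ with $J\le(1+\eps)F^j_t(a)$. By Lemma~\ref{lem:pointer}(a), every selected pair therefore satisfies
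\begin{align}\label{eq:J}
J\le\frac{(1+\eps)\eta}{\chi(a^*)}\le\frac{(1+\eps)\eta}{1-\lambda_*-\eps}.
\end{align}

\emph{The peak.} Since $\chi\le1$, we have $\|y^j_0\|\le\ell^j_0$, and $\|r^j_t\|\le\ell^j_t+\zeta Y^j_t$ on $S^j_t$. By Lemma~\ref{lem:label}(c) we may take $f^j_t=2(p+1)\ell^j_t$ in Proposition~\ref{prop:paths}. Let $\ell^*\le2\Lambda\eta/g$ be the highest level that occurs. A chain that starts at an event $(i,s)$ of level $\ell^*\Lambda^{-n}>0$ has at most $h+n(h+1)$ changes of label. By Lemma~\ref{lem:pointer}(c) we may take $n^i_s=2h+1+2n(h+1)$. Then
\[
\vartheta^{-n^i_s}f^i_s=2(p+1)\vartheta^{-(2h+1)}\ell^*
\]
for every $n$, and \eqref{eq:green} gives $\|\hd_t\|_q\le GN^{1/q}\ell^*$.

\emph{The limit.} The level of a subsystem is nondecreasing and bounded, so it takes finitely many values. Each subsystem therefore has a final mode. All delays are finite, so Lemma~\ref{lem:pointer}(b) shows that the final modes coincide. The pair $(J,a)$ that they select is never rejected, which means that $\|r^j_t(a)\|\le J\chi(a)+\zeta Y^j_t$. For large $t$, Lemma~\ref{lem:identity} gives
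\[
\|\hd_t\|_q\le(1-\chi(a))\sum_k\theta_k\|\hd_{t-k}\|_q+N^{1/q}J\chi(a).
\]
Since $\hd$ is bounded, $\limsup_t\|\hd_t\|_q\le N^{1/q}J$, and \eqref{eq:J} completes the proof.
\end{proof}

\section{Limits of the Result}\label{sec:limits}

\noindent Theorem~\ref{thm:main} gives up two features of \eqref{eq:old}: its constants depend on $p$, and it contains $\eta$ where \eqref{eq:old} has the current disturbance. Both have a cause. We first show that for $q=\infty$ the total number of parameters cannot be replaced by the number per subsystem, even if probing is allowed. Graphs of large girth are a standard source of such obstructions for local algorithms; see for example \cite{floreen}.

\begin{prop}
Let $q=\infty$, $T=1$, $b=1$, $\kappa=8$, $\omega=1$ and $\eta=0$. There are a constant $c>0$ and arbitrarily large networks of degree three, with one parameter per subsystem and satisfying Assumption~\ref{asp:comm}, that have the following property. For every deterministic controller that respects the delays, some $\alpha^*$ with $\lambda(\alpha^*)\le3/4$ gives $\sup_t\|x_t\|_\infty\ge cp^{1/4}$ from the initial state $x_0=\mathbf 1$.
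\end{prop}

\begin{proof}
For each $n$ there is a connected $3$-regular graph of girth at least $2n+3$ with $N=O(4^n)$ vertices \cite{erdossachs}. Let $d_{ji}$ be the graph distance, let $p=N$, and consider
\[
x^j_{t+1}=\tfrac34(1+\alpha_j)x^j_t+\sum_{i\sim j}\big(u^{i\to j}_t-u^{j\to i}_t\big).
\]
The input of subsystem $j$ is $(u^{j\to i})_{i\sim j}$, with the maximum norm. Then $\|\bar A\|_\infty=15/2$.

For a vertex $o$, let $\alpha^o_j=1$ if $d_{jo}\le n$ and $\alpha^o_j=-1$ otherwise. Let each $j$ with $d_{jo}\le n$ send $\frac32x^j_t$ in equal parts to its neighbors that are farther from $o$. By the girth condition there are at least two such neighbors, and no vertex receives from two senders. All row sums of the closed loop are at most $3/4$. Thus $\lambda(\alpha^o)\le3/4$ with $\Gamma=I$.

Now run the given controller with $\alpha=\mathbf 1$. The inputs cancel in the sum of the states, so $\sum_jx^j_n=(3/2)^nN$, and some vertex $o$ has $x^o_n\ge(3/2)^n$. By induction on $t$, the values $x^j_t$ and $u^j_t$ depend only on the $\alpha_i$ with $d_{ji}\le t$. Hence $x^o_n$ takes the same value when $\alpha^*=\alpha^o$. Since $3/2>4^{1/4}$, the claim follows.
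\end{proof}

\noindent Second, under large uncertainty the true margin cannot be combined with the current disturbance.

\begin{prop}
There is a system with $p=T=1$, $v=0$ and $\lambda(\alpha)=0$ for all $\alpha$ such that, for $\eps<1/3$, no deterministic causal controller ensures
\[
\|x_{t+1}\|_1\le\eps\|x_t\|_1+\|w_t\|_1+o(1)\qquad(t\to\infty)
\]
for all $\alpha^*$, all $x_0$ and all disturbances with $\|w_t\|_1\le2$.
\end{prop}

\begin{proof}
Take $x^1_{t+1}=w^1_t$ and $x^2_{t+1}=\alpha x^1_t+u_t+w^2_t$, without delays and with all entries of $\Gamma$ equal to one. Let $x^1_t$ be $1$ at even times and $0$ at odd times. At odd times put $w^2_t=0$. At even times choose $w^2_t$ so that $\alpha+w^2_t=s_t$, where $s_t\in\{-1,1\}$ and $s_tu_t\ge0$. The trajectory is the same for $\alpha=1$ and $\alpha=-1$, and $\|w_t\|_1\le2$ in both cases.

Let $\alpha^*$ be a value that $s_t$ takes infinitely often. At those times $w_t=0$ and $|x^2_{t+1}|\ge1$. The stated inequality would give $\limsup_t\|x_t\|_1\le2/(1-\eps)$, and then $1\le2\eps/(1-\eps)$. This is false for $\eps<1/3$.
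\end{proof}

\section{Conclusion and Future Work}

\noindent For networks with shared parameters and fast two-way relaying of messages, the small-uncertainty hypothesis of \cite{hodoyle} can be replaced by a margin condition on the true system alone. The adaptive closed loop then approaches the known-model bound up to $\eps$, and its transient is bounded uniformly over all graphs with given norm bounds. The reason is that the reports that discard a model travel at least as fast as the disturbance that exposed it, so each disturbance meets only a limited number of rapid switches.

The constants are far too large to guide a design, and the table of controllers is practical only for small $p$. We have not determined the best dependence of the transient on $p$, or whether the table can be avoided. We also do not know whether, for $q=1$ and arbitrary graphs, a scheme with probing can depend only on the number of parameters in each local region.

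\end{document}
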